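# What Hardness Weighted Sampling Optimizes under Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardness weighted sampling turns Stochastic Gradient Descent (SGD) into a method for Distributionally Robust Optimization (DRO) by drawing each example according to its last recorded loss. It is used with data augmentation and importance weights, but its convergence theory covers neither. We determine which samplers of this kind converge under augmentation.

Every positive, symmetric, Lipschitz sampler satisfies exactly one of two alternatives. Either it is the normalized gradient of a multi-affine polynomial, and bounded runs approach the critical points of an explicit objective, for ReLU networks of any size and with momentum. Or it makes SGD cycle forever on a problem with strongly convex losses. Every positive $\phi$-divergence sampler, including the softmax, is of the second kind.

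We prove a similar classification for importance weights, which gives the exact threshold at which clipping destroys convergence. We also show that no finite history of losses yields the exact gradient direction of Kullback-Leibler (KL) DRO over examples. Finally, a correction of the recorded losses solves this DRO problem, for smooth losses, at the rate of SGD with exact weights.

## 1 Introduction

A network with good average performance can fail on small but important subsets of the population (Oakden-Rayner et al., 2020). DRO addresses this by giving more weight to examples with a high loss. Computing those weights requires the current loss of every example, which is too expensive to do at each iteration.

Fidon et al. (2022) proposed to store the last loss seen for each example and to sample from the softmax of these *stale* losses. They proved convergence for over-parameterized ReLU networks and a fixed training set. Their segmentation experiments also use random data augmentation, clipped importance weights and momentum. They left the analysis of this version open, and suggested from their experiments that convergence still holds.

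Augmentation changes the nature of the question. Without it, a stale loss approaches the current loss as the learning rate decreases. With it, a stale loss remains a random draw at any learning rate. That draw also decides when it will be replaced, so a low value obtained by chance is kept for a long time. It is then unclear whether training minimizes anything.

In this work, we answer this question for a whole class of methods.

1. **Samplers (Theorem 1).** A sampler is convergent if and only if it is proportional to the gradient of a symmetric multi-affine polynomial. Every other sampler cycles on a strongly convex problem in dimension two. The priority $1/(\lambda-\text{loss})$ is convergent. No DRO sampler is.
2. **Importance weights (Theorem 2).** For samplers given by a priority function, we find all convergent analytic weights and their objectives. The unclipped weights of Fidon et al. are among them. The clipped weights fail as soon as clipping can be active.
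3. **Longer histories (Theorem 3).** No method based on finitely many stored losses is exact for KL DRO over examples. With one stored loss per example, only the $\chi^2$ divergence admits an exact method.
4. **A correction (Theorem 4).** With additional forward passes, hardness weighted sampling solves KL DRO over examples. The bound is polynomial in the robustness parameter, and its leading term does not depend on the number of examples.

### 1.1 Main Mathematical Notations

- There are $n\ge2$ examples, and $\Delta_n$ is the probability simplex.
- $\Xi$ is a finite set of augmentations, of any size. Augmentation $\xi$ has probability $\rho_\xi>0$, and $\mathbb E_\xi$ is the corresponding expectation.
- $\ell_{i\xi}(\theta)\in[0,1]$ is the loss of example $i$ under augmentation $\xi$, for parameters $\theta\in\mathbb R^d$. Its law is $\nu_i$ and its mean is $\mu_i(\theta)$.
- $L\in[0,1]^n$ is the vector of stale losses, and $L_{-i}$ is $L$ without its $i$-th entry.
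- A function is *multi-affine* if it is affine in each variable separately.

## 2 Related Works

Sampling from stored scores is used in batch selection (Loshchilov and Hutter, 2016) and in reinforcement learning (Schaul et al., 2016; Jiang et al., 2021). Fujimoto et al. (2020) and Pan et al. (2022) identify the loss that prioritized sampling minimizes when priorities are up to date. The latter also show experimentally that outdated priorities are harmful. Miró López-Feliu and van Hoof (2026) study a bias caused by random outcomes, with priorities held fixed. To our knowledge, no earlier work classifies the samplers that still minimize an objective when stored losses are random and are refreshed by the sampler itself.

For binary outcomes and no learning, sampling frequencies inversely proportional to failure probabilities are classical in play-the-winner rules (Robbins, 1956; Zelen, 1969). Formula (3) below is a version of this fact. The obstruction in Theorem 3 is of the same type as the result of Mossel and Peres (2005) that finite automata can only simulate rational functions of the bias of a coin. Hsieh et al. (2021) found limit cycles for min-max algorithms on nonconvex-nonconcave problems. Our cycles occur with strongly convex losses.

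Other optimizers for KL DRO maintain running estimates with a second learning rate. Under uniform sampling, their bounds depend on the range or the moments of the exponentiated loss (Qi et al., 2021; Wei et al., 2026). With one estimate per example, the leading term grows with $n$ (Wang and Yang, 2022). For convex losses, Carmon and Hausler (2022) avoid both costs by sampling from a stale softmax and estimating the importance weight without bias. Theorem 4 applies this principle to nonconvex losses. It uses the Poisson estimator (Beskos et al., 2006), a form of which Dughmi et al. (2017) used to sample from a softmax of unknown means.

Our proofs also use three standard tools: Kolmogorov's reversibility criterion (Kelly, 1979), the Poisson equation for Markov noise (Benveniste et al., 1990), and the differential inclusion method (Benaïm et al., 2005; Davis et al., 2020; Bolte and Pauwels, 2021).

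## 3 Methods

### 3.1 Background: Distributionally Robust Optimization with Data Augmentation

Let $\phi$ be continuous and strongly convex on $[0,n]$ and $C^2$ on $(0,n]$, with $\phi(1)=\phi'(1)=0$. For $\beta>0$, the distributionally robust loss is

$$
R(L)=\max_{q\in\Delta_n}\Big\{\langle q,L\rangle-\frac1{\beta n}\sum_i\phi(nq_i)\Big\}.
$$

The maximizer $\bar p(L)=\nabla R(L)$ is unique and Lipschitz in $L$ (Fidon et al., 2022). For the KL divergence, $\bar p(L)=\operatorname{softmax}(\beta L)$.

Under augmentation, the adversary may reweight either the examples or the augmented examples. For the KL divergence, the two objectives are

$$
F_{\rm ex}=R(\mu)=\frac1\beta\log\frac1n\sum_ie^{\beta\mu_i},
\qquad
F_{\rm aug}=\frac1\beta\log\frac1n\sum_i\mathbb E_\xi e^{\beta\ell_{i\xi}}. \tag{1}
$$

To cover ReLU networks, we use the framework of Bolte and Pauwels (2021). Let $F$ be locally Lipschitz. A *conservative field* for $F$ is a locally bounded set-valued map $D$, with closed graph and nonempty compact values, that satisfies a chain rule: along any absolutely continuous curve $z$, for almost every $s$,

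$$
\tfrac{d}{ds}F(z(s))=\langle g,\dot z(s)\rangle\quad\text{for all }g\in D(z(s)).
$$

**Assumption 1.** Each $\ell_{i\xi}$ is locally Lipschitz and has a convex-valued conservative field $D_{i\xi}$. Both are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. The computed gradient $\nabla\ell_{i\xi}$ is a measurable selection of $D_{i\xi}$.

This holds for backpropagation in networks of any width and depth built from affine maps, ReLU, max-pooling and softmax, with a bounded loss such as the smoothed Dice loss (Bolte and Pauwels, 2021, Sections 5 and 6). A *problem* is a choice of $d$, $\Xi$, $\rho$ and losses satisfying Assumption 1.

### 3.2 Stale-Loss Methods and their Long-Run Weights

**Definition 1 (Stale-loss method).** A *sampler* is a Lipschitz map $p:[0,1]^n\to\Delta_n$ that has positive entries and commutes with permutations of the examples. A *weight* is a Lipschitz function $w:[0,1]^2\to(0,\infty)$. The method $(p,w)$ is Algorithm 1.

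> **Algorithm 1: SGD with stale losses.** Fix a momentum $\kappa\in[0,1)$ and learning rates $\eta_t=\eta(t+1)^{-\gamma}$ with $\gamma\in(1/2,1]$. Start from $\theta_0$, any $L$, and $\bar g_{-1}=0$. For $t=0,1,\dots$:
>
> 1. Draw $i\sim p(L)$ and $\xi\sim\rho$, and compute $y=\ell_{i\xi}(\theta_t)$.
> 2. Set $g_t=w(L_i,y)\nabla\ell_{i\xi}(\theta_t)$, then $L_i\leftarrow y$.
> 3. Set $\bar g_t=\kappa\bar g_{t-1}+(1-\kappa)g_t$ and $\theta_{t+1}=\theta_t-\eta_t\bar g_t$.

With batch size one, the method of Fidon et al. has $p=\operatorname{softmax}(\beta L)$. Its weight is either $1$ or $e^{\beta(y-x)}$ clipped to an interval, where $x$ is the stale loss and $y$ is the new one.

For fixed $\theta$, the stale losses form a Markov chain with a unique invariant law $\Pi_\theta$ (Appendix A). We define the long-run frequencies $\pi_i$, the long-run weights $\Omega_{i\xi}$ and the mean gradient $V$ by

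$$
\pi_i=\int p_i\,d\Pi_\theta,\qquad
\Omega_{i\xi}=\rho_\xi\int p_i(L)\,w(L_i,\ell_{i\xi})\,\Pi_\theta(dL),\qquad
V=\sum_{i,\xi}\Omega_{i\xi}\nabla\ell_{i\xi}. \tag{2}
$$

**Lemma 1 (Long-run weights).**

(a) Suppose that $p_i=P_i/\sum_jP_j$, where each $P_i$ is positive and does not depend on $L_i$. Then

$$
\pi_i\propto\int P_i\,d(\nu_1\otimes\dots\otimes\nu_n),\qquad
\Omega_{i\xi}=\rho_\xi\,\pi_i\int w(x,\ell_{i\xi})\,\nu_i(dx).
$$

(b) Let $p$ be any sampler. If the losses $z=(z_2,\dots,z_n)$ of examples $2,\dots,n$ do not depend on $\xi$, then

$$
\frac{\pi_j}{\pi_1}=\int\frac{p_j(x,z)}{p_1(x,z)}\,\nu_1(dx).
$$

The proof is in Appendix A. For a sampler $p_i\propto1/h(L_i)$, we can take $P_i=\prod_{j\ne i}h(L_j)$. This gives

$$
\pi_i\propto\frac1{\mathbb E_\xi h(\ell_{i\xi})}. \tag{3}
$$

An example is thus sampled according to the harmonic mean of its priority. For the softmax, $\pi_i\propto1/\mathbb E_\xi e^{-\beta\ell_{i\xi}}$. When $\beta$ is large, the hardness of an example is set by its easiest augmentation.

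### 3.3 Overview of Theoretical Results

Our objectives have the form $F=\Phi((\ell_{i\xi})_{i,\xi})$, with $\Phi$ analytic near $[0,1]^{n\times\Xi}$. A point is *critical* if

$$
0\in D_F:=\sum_{i,\xi}\partial_{i\xi}\Phi\cdot D_{i\xi}.
$$

For smooth losses with their usual gradients, this means $\nabla F=0$.

**Definition 2 (Convergence and cycling).** A method *converges for $F$* if the following holds on every problem, for every $\eta>0$ and every initialization. Almost surely on the event that $(\theta_t)$ is bounded, $F(\theta_t)$ converges and every limit point of $(\theta_t)$ is critical.

A method *cycles* on a problem with $d=2$ if there are a compact annulus around the origin on which $V\neq0$, a point $\theta_0$, and a constant $C$ with the following property. For every $\eta>0$ and every initial $L$, with probability at least $1-C\eta$, the iterates stay in the annulus and turn around the origin infinitely many times.

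In particular, a smaller learning rate does not prevent cycling. We call a problem *polynomial* or *strongly convex* if every $\ell_{i\xi}$ has that property on a ball containing the annulus.

#### 3.3.1 Classification of Samplers

For $f:\{0,\dots,n\}\to\mathbb R$, let

$$
P_f(L)=\mathbb E\,f(B_1+\dots+B_n),\qquad B_i\sim\operatorname{Bernoulli}(L_i)\text{ independent}.
$$

These are exactly the symmetric multi-affine polynomials.

**Theorem 1 (Dichotomy for samplers).** Let $p$ be any sampler and let $w=1$. Exactly one of the following holds.

1. There is a strictly increasing $f$ such that $p_i=\partial_iP_f/\sum_j\partial_jP_f$. In this case $\pi=p(\mu)$ on every problem, and the method converges for $F=P_f(\mu)$.
2. The method cycles on a strongly convex polynomial problem with two augmentations. At some limit points of the cycling iterates, a single direction strictly decreases all $n$ mean losses.

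The proof is in Appendix C. In the first case, one stale and noisy loss per example gives the same sampling frequencies as exact knowledge of all mean losses. In the second case, the iterates keep returning to points that are not stationary for any reweighting of the examples.

**Corollary 1 (DRO samplers cycle).** Every non-uniform sampler that is unchanged when a constant is added to all losses is in the second case. This includes $\bar p$ for every $\phi$ and $\beta$ for which it is positive, and $(1-\epsilon)\bar p+\epsilon/n$ for every $\phi$, $\beta$ and $\epsilon\in(0,1)$.

**Example 1.** For $\lambda>1$ and $f(k)=-(1-1/\lambda)^k$, we have $P_f(L)=-\prod_i(1-L_i/\lambda)$. The sampler and its objective, up to an increasing transformation, are

$$
p_i\propto\frac1{\lambda-L_i},\qquad F=-\sum_i\log(\lambda-\mu_i).
$$

This is a convergent hard example mining method with the same cost as the softmax. For the Dice loss and $\lambda\to1$, it seeks to maximize the geometric mean of the expected Dice scores.

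#### 3.3.2 Classification of Importance Weights

**Theorem 2 (Dichotomy for weights).** Let $p_i\propto1/h(L_i)$, with $h$ positive and not constant. Suppose that $h$ and $w$ are analytic near $[0,1]$ and $[0,1]^2$. Exactly one of the following holds.

1. There are an analytic function $\Psi$ and a constant $c$ such that $w(x,y)=h(x)\Psi'(y)-c\,h'(y)$. In this case the method converges for
$$
F=\sum_i\Big(\mathbb E_\xi\Psi(\ell_{i\xi})-c\log\mathbb E_\xi h(\ell_{i\xi})\Big).
$$
2. The method cycles on a polynomial problem with three augmentations.

For instance, a partial correction $w=h(x)^a$ with $0<a<1$ always cycles, because $h^a$ is not an affine function of $h$. The same construction applies to clipped weights.

**Corollary 2 (Hardness weighted sampling).** Let $p=\operatorname{softmax}(\beta L)$, and let $w$ be $e^{\beta(y-x)}$ clipped to $[1/w_{\max},w_{\max}]$, where $1\le w_{\max}\le\infty$.

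- If $\beta\le\log w_{\max}$, and in particular without clipping, the method converges for $F_{\rm aug}$.
- If $\beta>\log w_{\max}$, the method cycles on a strongly convex problem.

Both proofs are in Appendix D. The unclipped weights were introduced as an approximation. They turn out to be exact for DRO over all $n|\Xi|$ augmented examples, with only $n$ stored numbers. The values $\beta=100$ and $w_{\max}=10$ used by Fidon et al. are in the second regime.

#### 3.3.3 Link between the Stored History and the Choice of Divergence

We now ask whether a more general method can follow the gradient of $R(\mu)$.

A *$k$-history method* stores the last $k$ losses of each example in a table $L$. It samples from an arbitrary positive probability vector $p(L)$ and multiplies the gradient by an arbitrary real number $w_i(L,y)$. No symmetry or continuity is required. The long-run weights are defined as in (2).

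The method is *exact* if, for every $\Xi$, $\rho$ and array of losses, there is $c>0$ such that $\Omega_{i\xi}=c\,\rho_\xi\,\bar p_i(\mu)$ for all $i,\xi$. This says that $V=c\,\nabla_\theta R(\mu)$, whatever the gradients of the losses are.

**Theorem 3 (Limits of finite histories).**

(a) For the KL divergence, no $k$-history method is exact, for any $k$ and $\beta$.

(b) Let $n\ge3$ and $\bar p>0$ on $[0,1]^n$. An exact $1$-history method exists if and only if $\phi$ is quadratic on the range of $n\bar p_1$, which is the case of the $\chi^2$ divergence.

(c) Let $\sigma\in(0,1]$ and consider a $k$-history method with $w=1$. Suppose that $\pi_2/\pi_1$ is within a factor $2$ of $e^{\beta(\mu_2-\mu_1)}$ whenever augmentation changes each loss by at most $\sigma$. Then $\beta\sigma\le3(k+2)\log2$.

The proof is in Appendix E. By part (c), sampling from one stale loss can only imitate values of $\beta$ up to order $1/\sigma$. Fidon et al. hypothesized a similar scale for good values of $\beta$, in terms of the standard deviation of the stale losses.

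#### 3.3.4 Convergence to DRO over Examples with Corrected Losses

Theorem 3 no longer applies if the number of losses used is random and unbounded. Given $i$, $\xi$, $\theta$ and $m>0$, draw $M\sim\operatorname{Poisson}(m)$ and independent augmentations $\xi_1,\dots,\xi_M$. The *corrected loss* is

$$
\tilde\ell=\ell_{i\xi}+\frac1\beta\sum_{j=1}^M\log\Big(1+\frac\beta m(\ell_{i\xi_j}-\ell_{i\xi})\Big). \tag{4}
$$

> **Algorithm 2: Hardness weighted sampling with corrected losses.** Initialize each $L_i$ with a corrected loss at $\theta_0$. For $t=0,\dots,T-1$:
>
> 1. Draw $i\sim\operatorname{softmax}(\beta L)$ and $\xi\sim\rho$, and compute $\tilde\ell$ at $\theta_t$.
> 2. Set $\theta_{t+1}=\theta_t-\eta\operatorname{clip}\big(e^{\beta(\tilde\ell-L_i)},[0.1,10]\big)\nabla\ell_{i\xi}(\theta_t)$, then $L_i\leftarrow\tilde\ell$.
> 3. Replace entry $1+(t\bmod n)$ of $L$ by a new corrected loss of that example at $\theta_t$.

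**Theorem 4 (Rate of Algorithm 2).** In place of Assumption 1, suppose that every $\ell_{i\xi}$ is differentiable and $G$-Lipschitz, every $\nabla\mu_i$ is $\Lambda$-Lipschitz, and $|\ell_{i\xi}-\ell_{i\xi'}|\le\sigma$. Set $S=\Lambda+\beta G^2$, $b=\max(1,\beta\sigma)$, and

$$
m=32b^2\log\big(2T(n+2T)\big),\qquad
\eta=\min\Big\{\frac1{G\sqrt{ST}},\ \frac1{10n\beta G^2}\Big\}.
$$

Then

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F_{\rm ex}(\theta_t)\|^2\le17G\sqrt{\frac ST}+\frac{(28n\beta+1)G^2}{T}.
$$

The proof is in Appendix F. The standard bound for SGD that is given the exact weights $\bar p(\mu(\theta_t))$ is $G\sqrt{2S/T}$, so the leading terms agree up to a constant. An iteration costs one backward pass and, on average, $2(m+1)$ forward passes.

## 4 Toy Example: Two Equally Hard Examples

The cycles constructed in our proofs involve small variations of the losses. The following example shows that the bias in (3) can be large. For $\theta\in[0,1]$ and two equally likely augmentations, let

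$$
\ell_{1\pm}=\tfrac14(\theta-1)^2+\tfrac14\pm\tfrac14,\qquad \ell_{2\pm}=\tfrac14\theta^2+\tfrac14 .
$$

By symmetry, the average loss and every $R(\mu)$ are minimized at $\theta=1/2$.

Write $\Omega_i=\sum_\xi\Omega_{i\xi}$ and $\delta=\mu_1-\mu_2=(1-2\theta)/4$. The mean gradient vanishes when $\theta/(1-\theta)=\Omega_1/\Omega_2$. Lemma 1 gives this ratio, and in each case below the solution is unique. The values are rounded, for $\beta=100$.

| Method | $\Omega_1/\Omega_2$ | Zero of $V$ | $\max_i\mu_i$ |
|---|---|---|---|
| Uniform sampling | $1$ | 0.500 | 0.31 |
| Exact KL weights | $e^{\beta\delta}$ | 0.500 | 0.31 |
| Sampler of Example 1 | $(\lambda-\mu_2)/(\lambda-\mu_1)$ | 0.500 | 0.31 |
| Softmax, $w=1$ | $e^{\beta\delta}/\cosh(\beta/4)$ | 0.067 | 0.47 |
| Softmax, $w_{\max}=10$ | $3.025\,e^{\beta\delta}/\cosh(\beta/4)$ | 0.084 | 0.46 |
| Softmax, no clipping | $e^{\beta\delta}\cosh(\beta/4)$ | 0.933 | 0.47 |

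With no weights or with clipped weights, the softmax almost ignores the example that is sensitive to augmentation. Its worst mean loss is higher than that of uniform sampling. Without clipping it concentrates on that example, as minimizing $F_{\rm aug}$ requires.

## 5 Discussion and Conclusion

Under augmentation, convergence of a stale-loss method is an algebraic property of its sampler and its weights. Our results give three convergent choices:

- The priority $1/(\lambda-L_i)$ optimizes a logarithmic objective, without weights or additional passes.
- The softmax with unclipped weights optimizes $F_{\rm aug}$, although its weights can be as large as $e^\beta$.
- The softmax with corrected losses optimizes $F_{\rm ex}$ with bounded weights.

The negative results are worst-case statements. They do not contradict the theorem of Fidon et al., which has no augmentation, or the gains they measured. We have not tested whether cycling occurs in segmentation networks.

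Theorems 1 and 2 are asymptotic and concern batch size one. Their convergence statements are conditional on bounded iterates, as is usual for nonsmooth SGD. They do not cover discontinuous rank-based samplers or moving averages of the losses. Extending the classification to these cases, and obtaining rates for ReLU networks, remain open.

## Appendix A. The Markov Chain of Stale Losses

Let $K_\theta$ be the transition kernel of $L$ for fixed $\theta$, and let $\alpha=\min_{i,L}p_i(L)>0$. From any state, the next $n$ draws are $(1,\xi_1),\dots,(n,\xi_n)$ with probability at least $\alpha^n\prod_j\rho_{\xi_j}$. Hence

$$
K_\theta^n(L,\cdot)\ge\alpha^n\,\nu_1\otimes\dots\otimes\nu_n .
$$

By Doeblin's theorem, the invariant law is unique. The chain converges to it in total variation at a geometric rate that is uniform in $\theta$ and $L$.

### A.1 Proof of Lemma 1

(a) Consider the measure $(\sum_jP_j)\,\nu_1\otimes\dots\otimes\nu_n$. Under it, the flow of transitions that replace $L_i$ by $y$ is

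$$
P_i(L_{-i})\,\nu_i(dy)\prod_j\nu_j(dL_j).
$$

This is symmetric in $L_i$ and $y$. The measure is therefore reversible, and so proportional to $\Pi_\theta$. Substitution in (2) gives both formulas.

(b) Consider the measure $\nu_1(dx)/p_1(x,z)$ on the states $(x,z)$. Drawing an example $j\neq1$ leaves the state unchanged. Drawing example 1 gives the symmetric flow $\nu_1(dx)\nu_1(dy)$. This measure is therefore proportional to $\Pi_\theta$, and integrating $p_j$ and $p_1$ gives the result. ∎

### A.2 Averaging along the Iterates

Fix a closed ball $\mathcal K$ containing $\theta_0$, and let $\tau$ be the first $t$ with $\theta_t\notin\mathcal K$. Constants $C$ may depend on the problem, the method and $\mathcal K$. They are uniform over $\eta\le1$ and the initial stale losses.

Let $L^t$ be the stale losses at the start of iteration $t$. Let $X_t^{i\xi}$ equal the weight used at iteration $t$ if $(i,\xi)$ is drawn, and $0$ otherwise. Then $g_t=\sum_{i,\xi}X^{i\xi}_t\nabla\ell_{i\xi}(\theta_t)$.

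Before time $\tau$, both $g_t$ and $\bar g_t$ are bounded. Since $g_t-\bar g_t=\frac\kappa{1-\kappa}(\bar g_t-\bar g_{t-1})$, summation by parts gives

$$
\Big\|\theta_{t'}-\theta_t+\sum_{s=t}^{t'-1}\eta_sg_s\Big\|\le C\eta_t\qquad(t\le t'\le\tau). \tag{5}
$$

**Lemma 2 (Averaging).** Each $\Omega_{i\xi}$ is continuous. For every Lipschitz $\chi:\mathcal K\to\mathbb R$, the sums

$$
\Sigma_T=\sum_{t<\min(T,\tau)}\eta_t\big(X_t^{i\xi}-\Omega_{i\xi}(\theta_t)\big)\chi(\theta_t)
$$

converge almost surely. For $\eta\le1$, they satisfy $\mathbb E\sup_T|\Sigma_T|\le C\eta$.

**Proof.** Let $\Gamma_\theta(L)=\rho_\xi\,p_i(L)\,w(L_i,\ell_{i\xi}(\theta))\,\chi(\theta)$. This function is bounded and jointly Lipschitz, and $\Pi_\theta\Gamma_\theta=\Omega_{i\xi}(\theta)\chi(\theta)$. By Doeblin's theorem, there is $r<1$ with

$$
\|K^j_\theta\Gamma_\theta-\Pi_\theta\Gamma_\theta\|_\infty\le Cr^j .
$$

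Let $\delta=\|\theta-\theta'\|$. Run the chains for $\theta$ and $\theta'$ from the same state and with the same augmentations. While they have drawn the same examples, their states differ by at most $C\delta$. Their next examples can then be coupled to differ with probability at most $C\delta$. Hence

$$
\|K_\theta^j\Gamma_\theta-K_{\theta'}^j\Gamma_{\theta'}\|_\infty\le C(j+1)\delta .
$$

Combining the two bounds at an index $j$ of order $\log(e+1/\delta)$ gives

$$
|\Pi_\theta\Gamma_\theta-\Pi_{\theta'}\Gamma_{\theta'}|\le C\delta\log(e+1/\delta).
$$

With $\chi=1$, this proves continuity.

The function $\hat\Gamma_\theta=\sum_{j\ge0}(K_\theta^j\Gamma_\theta-\Pi_\theta\Gamma_\theta)$ is bounded and solves the Poisson equation $\hat\Gamma_\theta-K_\theta\hat\Gamma_\theta=\Gamma_\theta-\Pi_\theta\Gamma_\theta$. Fix $a\in(0,1)$ with $\gamma(1+a)>1$. Splitting the series at the same index gives

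$$
\|\hat\Gamma_\theta-\hat\Gamma_{\theta'}\|_\infty\le C\delta\log^2(e+1/\delta)\le C\delta^a .
$$

For $t<\tau$, the Poisson equation gives

$$
\big(X^{i\xi}_t-\Omega_{i\xi}(\theta_t)\big)\chi(\theta_t)=N_{t+1}+\hat\Gamma_{\theta_t}(L^t)-\hat\Gamma_{\theta_t}(L^{t+1}),
$$

where

$$
N_{t+1}=X_t^{i\xi}\chi(\theta_t)-\Gamma_{\theta_t}(L^t)+\hat\Gamma_{\theta_t}(L^{t+1})-K_{\theta_t}\hat\Gamma_{\theta_t}(L^t)
$$

is a bounded martingale difference. Since $\sum\eta_t^2\le C\eta^2$, the martingale $\sum_{t<\tau}\eta_tN_{t+1}$ converges. Doob's inequality bounds its expected supremum by $C\eta$.

We sum the other two terms by parts. One boundary term is $O(\eta)$, and the other is $O(\eta_t)$ at the last index $t$. The interior terms satisfy

$$
\big|(\eta_t\hat\Gamma_{\theta_t}-\eta_{t-1}\hat\Gamma_{\theta_{t-1}})(L^t)\big|\le C(\eta_{t-1}-\eta_t)+C\eta_{t-1}^{1+a}.
$$

These bounds are summable, with sum at most $C\eta$ when $\eta\le1$. ∎

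## Appendix B. Criteria for Convergence and for Cycling

**Lemma 3 (Convergence).** Suppose that on every problem $\partial_{i\xi}\Phi=c(\theta)\,\Omega_{i\xi}(\theta)$ for all $i,\xi$, with $c(\theta)>0$. Then the method converges for $F$. It does not cycle on any problem with smooth losses and their usual gradients.

**Proof.** By the chain rule, $D_F$ is a conservative field for $F$, and both are definable. We use the following result of Bolte and Pauwels (2021, Section 4.4): for a definable locally Lipschitz function with a definable conservative field, the set of values at critical points is finite.

Apply Lemma 2 with $\chi=1$ to balls of integer radius, and fix a bounded run on which all these sums converge. Place $\theta_t$ at time $\sum_{s<t}\eta_s$ and interpolate linearly. This gives a bounded Lipschitz curve $\bar\theta$. For any $s_j\to\infty$, a subsequence of $\bar\theta(s_j+\cdot)$ converges locally uniformly to a Lipschitz curve $z$.

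*Step 1: the limit curves.* Let $z$ be differentiable at $s$, let $\epsilon>0$, and let $\delta>0$ be small. Consider the iterations placed in $[s_j+s,\,s_j+s+\delta]$.

For large $j$, upper semicontinuity puts their gradients $\nabla\ell_{i\xi}(\theta_t)$ in the closed $\epsilon$-neighborhood $D^\epsilon_{i\xi}$ of $D_{i\xi}(z(s))$, which is convex. The coefficients $\eta_tX_t^{i\xi}$ are nonnegative. By Lemma 2, their sum over these iterations tends to $\int_s^{s+\delta}\Omega_{i\xi}(z)$. With (5), we obtain

$$
z(s)-z(s+\delta)\in\sum_{i,\xi}\Big(\int_s^{s+\delta}\Omega_{i\xi}(z)\Big)D^\epsilon_{i\xi}.
$$

Divide by $\delta$, and let $\delta$ and then $\epsilon$ tend to $0$. For almost every $s$, this gives $-c(z)\dot z\in D_F(z)$, and hence

$$
\tfrac d{ds}F(z)=-c(z)\|\dot z\|^2.
$$

Consequently, if $F(z(s))\ge F(z(0))$ for some $s>0$, then $z$ is constant on $[0,s]$ and $z(0)$ is critical.

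*Step 2: convergence of the values.* Suppose that $F(\theta_t)$ does not converge. Choose $a<a'$ strictly between its lower and upper limits, with $a$ not a critical value. There are times $s_j\to\infty$ at which $F\circ\bar\theta$ equals $a$, and after which it stays at least $a$ until it reaches $a'$.

Since $F\circ\bar\theta$ is Lipschitz, each such crossing lasts at least some fixed $s>0$. A limit curve then has $F(z(s))\ge a=F(z(0))$. By Step 1, $a$ is a critical value, which is a contradiction.

*Step 3: the limit points.* By Step 2, $F$ is constant on every limit curve. Every limit point of $(\theta_t)$ starts such a curve, so it is critical. For smooth losses it is a zero of $V$, which excludes cycling. ∎

For the second criterion, write $\theta=(u,v)$, let $\mathcal K$ be the ball of radius $13$ around the origin, and set

$$
A=\begin{pmatrix}3&-5\\1&-1\end{pmatrix},\qquad Y(\theta)=A\theta-\|\theta\|^2\theta,\qquad
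U(\theta)=u^2-uv+\tfrac12v^2+\tfrac14\|\theta\|^4 .
$$

The function $U$ is strongly convex. With $e_1=(1,0)$, we have

$$
\nabla U(\theta)+(6v-5u)\,e_1=-Y(\theta). \tag{6}
$$

**Lemma 4 (Cycling).** There is an absolute constant $\epsilon_0>0$ with the following property. Suppose that the losses are polynomial near $\mathcal K$, and that $\|V/c+Y\|\le\epsilon_0$ on $\mathcal K$ for some constant $c>0$. Then the method cycles. On the cycling event, every ray from the origin contains a nonzero limit point.

**Proof.** Use the complex coordinate $\zeta(\theta)=(u-2v)+\mathrm iv$. Direct computation gives

$$
\zeta(Y(\theta))=(1-\|\theta\|^2+\mathrm i)\,\zeta(\theta),\qquad
\tfrac16\|\theta\|^2\le|\zeta(\theta)|^2\le6\|\theta\|^2 .
$$

The annulus $\mathcal A=\{1/5\le|\zeta|\le5\}$ lies in $\mathcal K$. On it $Y\ne0$, so $V\neq0$ if $\epsilon_0$ is small.

Take $\theta_0=(1,0)$, and let $z_t=\theta_0-\sum_{s<t}\eta_sV(\theta_s)$ for $t\le\tau$. Apply Lemma 2 with $\chi$ equal to each coordinate of $\nabla\ell_{i\xi}$. Together with (5) and Markov's inequality, this shows that

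$$
\sup_{t\le\tau}\|\theta_t-z_t\|\le\epsilon_0
$$

with probability at least $1-C\eta$. We work on this event. By enlarging $C$, we may assume that $\eta$ is small.

Suppose that $t<\tau$ and $1/4\le|\zeta(z_t)|\le4$. Then $z_{t+1}=z_t+c\eta_t(Y(z_t)+O(\epsilon_0))$, and so

$$
\log\frac{\zeta(z_{t+1})}{\zeta(z_t)}=c\eta_t\big(1-\|z_t\|^2+\mathrm i+O(\epsilon_0+c\eta)\big),
$$

with absolute implied constants. For small $\epsilon_0$ and $\eta$, this has three consequences:

- If $|\zeta(z_t)|\le1/3$, then $\|z_t\|^2\le2/3$ and the modulus increases.
- If $|\zeta(z_t)|\ge3$, then $\|z_t\|^2\ge3/2$ and the modulus decreases.
- The modulus always changes by a factor in $[3/4,4/3]$, and the argument increases by at least $c\eta_t/2$.

Thus $1/4\le|\zeta(z_{t+1})|\le4$, so $\theta_{t+1}\in\mathcal A$ and $t+1<\tau$. By induction, the iterates stay in $\mathcal A$.

Since $\sum\eta_t=\infty$, the argument of $\zeta(z_t)$ tends to infinity. So does that of $\zeta(\theta_t)$, which stays close to it. The steps tend to zero, so every ray contains a limit point in $\mathcal A$. ∎

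The polynomial losses constructed below take values in $(0,1)$ near $\mathcal K$. We truncate them to $[0,1]$ elsewhere and use their Clarke subdifferentials as conservative fields. Assumption 1 then holds.

## Appendix C. Proof of Theorem 1: Dichotomy for Samplers

Let $r=p_2/p_1$, which is Lipschitz. We distinguish two cases, according to whether $r$ is affine in $L_1$ for every value of $L_{-1}$.

### C.1 The Affine Case

By symmetry, $p_j/p_i$ is affine in $L_i$ for all $i\ne j$.

*Step 1: the ratios factorize.* Fix $i\neq j$ and all coordinates except $x=L_i$ and $y=L_j$. Write $r_{ij}(x,y)=p_j/p_i$. This function is affine in $x$, and $Q_x(y)=1/r_{ij}(x,y)$ is affine in $y$. The identity $2/Q_{1/2}=1/Q_0+1/Q_1$ gives

$$
Q_{1/2}\,(Q_0+Q_1)=2\,Q_0Q_1 .
$$

Homogenize these affine functions into nonzero linear forms in two variables. By unique factorization, $Q_0+Q_1$ is proportional to $Q_0$ or to $Q_1$. Hence $Q_1=cQ_0$ for some $c>0$, and

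$$
r_{ij}(x,y)=\frac{1-x+x/c}{Q_0(y)}.
$$

*Step 2: a common normalization.* To a move $L\to L'$ that changes only coordinate $i$, assign the increment $\log p_i(L)-\log p_i(L')$. Increments add when consecutive moves in the same coordinate are merged. Around a rectangle in the coordinates $i,j$, their sum is

$$
\log\frac{r_{ij}(x',y)\,r_{ij}(x,y')}{r_{ij}(x,y)\,r_{ij}(x',y')},
$$

which vanishes by Step 1. Consecutive moves in different coordinates can therefore be exchanged.

It follows that the total increment along a sequence of moves from $0$ to $L$ depends only on $L$. Call it $\log Z(L)$. Permuting the coordinates of the moves shows that $Z$ is symmetric. By construction, $P_i:=Zp_i$ does not depend on $L_i$.

*Step 3: the polynomial.* For $j\neq i$, the function $P_j=P_i\cdot p_j/p_i$ is affine in $L_i$. Each $P_j$ is therefore multi-affine. By symmetry,

$$
P_i=\sum_{k=0}^{n-1}c_k\,\mathsf e_k(L_{-i}), \tag{7}
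$$

where $\mathsf e_k$ is the elementary symmetric polynomial of degree $k$, and the $c_k$ do not depend on $i$. Hence $P_i=\partial_iP$ for $P=\sum_kc_k\mathsf e_{k+1}(L)$.

A multi-affine function is determined by its values at the vertices of the cube. So $P=P_f$, where $f(k)$ is the value of $P$ at a vertex with $k$ ones. Since $P_i>0$, the function $f$ is strictly increasing.

*Step 4: convergence.* Let $p$ be proportional to $\nabla P_f$ for any strictly increasing $f$. Then Lemma 1(a) applies. The integral of a multi-affine function under a product law is its value at the means, so $\pi=p(\mu)$. For $\Phi=P_f(\mu)$, we obtain

$$
\partial_{i\xi}\Phi=\rho_\xi\,\partial_iP_f(\mu)=\Big(\sum_j\partial_jP_f(\mu)\Big)\Omega_{i\xi}.
$$

Lemma 3 gives convergence. It also shows that the two alternatives exclude each other.

### C.2 The Non-Affine Case

There are $z\in(0,1)^{n-1}$ and $a_+,a_-\in(0,1)$ such that $r$ is differentiable at both points $(a_\pm,z)$ and

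$$
r_1:=\tfrac12\big(\partial_1r(a_+,z)-\partial_1r(a_-,z)\big)\ne0 .
$$

Indeed, by the theorems of Rademacher and Fubini, for almost every $z$ the function $r$ is differentiable at $(x,z)$ for almost every $x$. If no such points existed, $r(\cdot,z)$ would have an almost everywhere constant derivative for those $z$. It would then be affine, and by continuity it would be affine for all $z$.

Let $\Xi=\{+,-\}$ with equal probabilities, and let $r_0=\frac12(r(a_+,z)+r(a_-,z))$. Let $\pi_1^0>0$ be the frequency of example 1 when the losses are $a_\pm$ and $z$. For small $\epsilon>0$, define

$$
\begin{aligned}
\ell_{1\pm}&=a_\pm\pm\epsilon\,\frac{6v-5u}{\pi_1^0r_1}-\epsilon^2r_0u+\epsilon^3U,\\
\ell_{2\pm}&=z_2+\epsilon^2u+\epsilon^3U,\\
\ell_{j\pm}&=z_j+\epsilon^3U\qquad(j\ge3).
\end{aligned}
$$

All these losses are strongly convex polynomials. By Lemma 1(b), uniformly on $\mathcal K$ as $\epsilon\to0$,

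$$
\pi_1=\pi_1^0+o(1),\qquad \frac{\pi_2}{\pi_1}=r_0+\epsilon\,\frac{6v-5u}{\pi_1^0}+o(\epsilon).
$$

The terms of order $\epsilon$ cancel in $\mu_1$. Using (6), we find

$$
V=\sum_i\pi_i\nabla\mu_i=\epsilon^3\nabla U+\epsilon^2(\pi_2-r_0\pi_1)\,e_1=\epsilon^3\big(-Y+o(1)\big).
$$

For small $\epsilon$, Lemma 4 shows that the method cycles and has a limit point $(u,0)$ with $u>0$. At that point, $\partial_v\mu_i=-\epsilon^3u<0$ for every $i$. ∎

### C.3 Proof of Corollary 1

Suppose that a shift-invariant sampler is in the first case, and fix an interior point $L$. By (7), the polynomials $s\mapsto P_i(L+s\mathbf 1)$ all have the same degree and the same leading coefficient. Their ratios are constant for small $s$, so they are constant as rational functions. Letting $s\to\infty$ shows that they equal $1$. The sampler is therefore uniform.

The map $\bar p$ is shift-invariant by its definition. Wherever it is positive, it satisfies

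$$
\phi'(n\bar p_i)-\phi'(n\bar p_j)=\beta(L_i-L_j),
$$

so it is not the uniform sampler. Both properties pass to the stated mixtures. ∎

## Appendix D. Proof of Theorem 2: Dichotomy for Weights

For $a\in[0,1]^\Xi$, let

$$
H(a)=\sum_\xi\rho_\xi h(a_\xi),\qquad
\omega_\xi(a)=\frac{\rho_\xi}{H(a)}\sum_{\xi'}\rho_{\xi'}w(a_{\xi'},a_\xi).
$$

Write $\ell_i=(\ell_{i\xi})_\xi$. Lemma 1(a) gives

$$
\Omega_{i\xi}=\frac{\omega_\xi(\ell_i)}{\sum_j1/H(\ell_j)}. \tag{8}
$$

### D.1 The Convergent Weights

If $w(x,y)=h(x)\Psi'(y)-ch'(y)$, then

$$
\omega_\xi(a)=\rho_\xi\Big(\Psi'(a_\xi)-c\,\frac{h'(a_\xi)}{H(a)}\Big).
$$

So $\omega$ is the gradient of $\sum_\xi\rho_\xi\Psi(a_\xi)-c\log H(a)$. By (8) and Lemma 3, the method converges for the stated $F$ and does not cycle.

### D.2 A Non-Symmetric Jacobian Gives a Cycle

Suppose that $\omega$ is differentiable at an interior point $a$, with a non-symmetric Jacobian $J$. Choose $B\in\mathbb R^{\Xi\times2}$ such that $2B^\top JB+A$ is symmetric. This is a single scalar equation. It is solved by taking as columns two suitably scaled coordinate vectors on which $J-J^\top$ does not vanish.

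Let

$$
\tilde U(\theta)=-\tfrac12\theta^\top(2B^\top JB+A)\theta+\tfrac14\|\theta\|^4,\qquad
\bar\omega=n\sum_\xi\omega_\xi(a)>0 .
$$

With $s_1=1$, $s_2=-1$ and $s_i=0$ for $i\geq3$, define

$$
\ell_{i\xi}=a_\xi+\epsilon s_i(B\theta)_\xi+\epsilon^2\tilde U/\bar\omega .
$$

Uniformly on $\mathcal K$,

$$
\begin{aligned}
\sum_{i,\xi}\omega_\xi(\ell_i)\nabla\ell_{i\xi}
&=\epsilon B^\top\big(\omega(\ell_1)-\omega(\ell_2)\big)+\epsilon^2\big(\nabla\tilde U+o(1)\big)\\
&=\epsilon^2\big(2B^\top JB\theta+\nabla\tilde U+o(1)\big)\\
&=\epsilon^2\big(-Y+o(1)\big).
\end{aligned}
$$

The denominator in (8) tends to $n/H(a)$, so Lemma 4 applies for small $\epsilon$.

Suppose in addition that $J=\alpha_1\alpha_2^\top$, with $\alpha_1,\alpha_2$ linearly independent. We can then choose $B$ with $2B^\top\alpha_1=e_1$ and $B^\top\alpha_2=(-5,6)$. This gives $\tilde U=U$, so the problem is strongly convex.

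### D.3 Symmetric Jacobians Force the Stated Form

Take three augmentations and $a=(x,y,z)$. Differentiation gives

$$
\frac{\partial\omega_2}{\partial x}-\frac{\partial\omega_1}{\partial y}=\frac{\rho_1\rho_2}{H^2}\sum_\xi\rho_\xi\,E(x,y,a_\xi),
$$

where

$$
E(x,y,z)=h(z)\big[\partial_1w(x,y)-\partial_1w(y,x)\big]-h'(x)w(z,y)+h'(y)w(z,x).
$$

If $E\ne0$ at some interior point, the Jacobian is non-symmetric when $\rho_3$ is close to $1$. The method then cycles by D.2.

Otherwise $E$ vanishes identically. Choose $x_0$ with $h'(x_0)\ne0$. Solving $E(x_0,y,z)=0$ for $w(z,y)$ gives

$$
w(z,y)=h(z)\,w_1(y)+w_2(z)\,h'(y),
$$

with $w_1,w_2$ analytic. Substituting this back, we get

$$
0=E(x,y,z)=h(z)\big[w_2'(x)h'(y)-w_2'(y)h'(x)\big].
$$

Taking $y=x_0$ shows that $w_2=c_1h-c$ for constants $c_1$ and $c$. This is the stated form, with $\Psi'=w_1+c_1h'$. ∎

### D.4 Proof of Corollary 2

Here $h(x)=e^{-\beta x}$. If $\beta\le\log w_{\max}$, clipping is never active, and $w=h(x)\Psi'(y)$ with $\Psi(y)=e^{\beta y}/\beta$. The objective of Theorem 2 is an increasing function of $F_{\rm aug}$, with the same critical points.

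If $\beta>\log w_{\max}$, take two equally likely augmentations and $0<a_1<a_2<1$ with $\beta(a_2-a_1)>\log w_{\max}$. Near $a$, the four weights $w(a_{\xi'},a_\xi)$ are constant, and

$$
\omega=\frac{1+1/w_{\max}}{4H}\,(1,w_{\max}).
$$

Hence $J=\omega\,(-\nabla\log H)^\top$. The vector $\nabla H$ is proportional to $(1,e^{-\beta(a_2-a_1)})$. It is independent of $\omega$, because $e^{-\beta(a_2-a_1)}<1\le w_{\max}$. The strongly convex construction of D.2 applies. ∎

## Appendix E. Proof of Theorem 3: Limits of Finite Histories

For fixed losses, the tables whose entries lie in the supports of the $\nu_i$ form a finite irreducible chain. Its invariant law is therefore unique.

Let example 1 have loss $\sigma$ with probability $s\in(0,1)$, and loss $0$ otherwise. Let the other examples have constant losses $z$. The state is then a word $x\in\{0,1\}^k$. Write $|x|$ for its number of ones, and set

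$$
b_s(x)=s^{|x|}(1-s)^{k-|x|}.
$$

Drawing example 1 shifts the word and appends an independent symbol, which preserves $b_s$. Other draws leave the word unchanged. The invariant law is therefore proportional to $b_s(x)/p_1(x)$. With a factor that does not depend on $i$,

$$
\frac{\Omega_{i\xi}}{\rho_\xi}\ \propto\ \sum_xb_s(x)\,\frac{p_i(x)}{p_1(x)}\,w_i(x,\ell_{i\xi}). \tag{9}
$$

The right-hand side is a polynomial in $s$ of degree at most $k$. For an exact method, take $\sigma=1$ and fix $\xi$. It follows that $\bar p(s,z)$ is a vector of such polynomials divided by their sum.

**(a)** For the KL divergence, $\bar p_1/\bar p_2=e^{\beta(s-z_2)}$. This is not a rational function of $s$.

**(b)** Suppose that a $1$-history method is exact. Then $L_1\mapsto\bar p(L)$ is rational and its image lies on a straight line.

Let $\psi=(\phi')^{-1}$, which is $C^1$ with $\psi'>0$. The optimality conditions read

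$$
n\bar p_j=\psi(u_j),\qquad u_j=\beta L_j-\lambda(L).
$$

By the implicit function theorem, $\lambda$ is $C^1$ and $\partial_1\lambda>0$. For $j\ne1$, we have $n\,\partial_1\bar p_j=-\psi'(u_j)\,\partial_1\lambda$. Since $\bar p$ moves on a line, $\psi'(u_2)/\psi'(u_3)$ does not depend on $L_1$.

Let $\chi=\log\psi'$, and use $(\lambda,L_2,\dots,L_n)$ as local coordinates. We have shown that $\chi(\beta L_2-\lambda)-\chi(\beta L_3-\lambda)$ is locally independent of $\lambda$. For small $t$, this means

$$
\chi(u_2+t)-\chi(u_2)=\chi(u_3+t)-\chi(u_3).
$$

In these coordinates the right-hand side does not depend on $L_2$. So the increments of the continuous function $\chi$ are locally independent of their base point, and $\chi$ is locally affine. It is therefore affine on the interval of values that $u_2$ takes on the open cube. By symmetry, this interval is the same for all $u_j$.

If the slope $c$ of $\chi$ is nonzero, then $\psi(u)=c_1e^{cu}+c_2$ with $c_1\neq0$. In that case

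$$
\frac{n\bar p_1-c_2}{n\bar p_2-c_2}=e^{c\beta(L_1-L_2)},
$$

which is not rational in $L_1$. Hence $c=0$, $\psi$ is affine, and $\phi$ is quadratic on the stated range.

Conversely, if $\phi$ is quadratic on that range, then $\bar p$ is affine in $L$. Use uniform sampling and $w_i=n\bar p_i(L)$. The invariant law is $\nu_1\otimes\dots\otimes\nu_n$, so $\Omega_{i\xi}=\rho_\xi\bar p_i(\mu)$.

**(c)** With $w=1$, (9) gives $\pi_2/\pi_1=\sum_xb_s(x)p_2(x)/p_1(x)$. Since $b_{1/3}\le2^kb_{2/3}$, its value at $s=1/3$ is at most $2^k$ times its value at $s=2/3$. The two target values differ by the factor $e^{\beta\sigma/3}$. Therefore $e^{\beta\sigma/3}\le4\cdot2^k$. ∎

## Appendix F. Proof of Theorem 4: Rate of Algorithm 2

*Step 1: the corrected loss.* Condition on $\theta$, $i$ and $\xi$. For an independent augmentation $\xi'$, let $x=\frac\beta m(\ell_{i\xi'}-\ell_{i\xi})$. Since $m\ge32b^2$, we have $|x|\le b/m\le1/32$. The generating function of the Poisson law gives

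$$
\mathbb E\,e^{s\beta(\tilde\ell-\mu_i)}=\exp\Big(m\,\mathbb E\big[(1+x)^s-1-sx\big]\Big).
$$

For $1\le|s|\le m/(4b)$ we have $|sx|\le1/4$, and Taylor's formula bounds the expression in brackets by $2s^2x^2$. Hence, for these $s$,

$$
\mathbb E\,e^{\beta\tilde\ell}=e^{\beta\mu_i},\qquad
\mathbb E\,e^{s\beta(\tilde\ell-\mu_i)}\le e^{2s^2b^2/m}. \tag{10}
$$

Call a corrected loss *accurate* if $\beta|\tilde\ell-\mu_i|\le1/2$. By Markov's inequality with $s=\pm m/(8b^2)$, it is inaccurate with probability at most $2e^{-m/(32b^2)}$.

The algorithm computes $n+2T$ corrected losses. Let $\mathcal E_t$ be the event that all those computed before iteration $t$ are accurate. By the choice of $m$, we have $\Pr(\mathcal E_t^c)\le1/T$ for every $t\le T$.

*Step 2: clipping is inactive.* Consider the algorithm without clipping. We show by induction that, on $\mathcal E_t$,

$$
\beta|L_i^t-\mu_i(\theta_t)|\le1\quad\text{for all }i. \tag{11}
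$$

By the induction hypothesis and accuracy, every earlier weight lies in $[e^{-3/2},e^{3/2}]$. Every earlier step therefore has length at most $5\eta G$. Each entry of $L^t$ was computed at most $n$ iterations ago. The left-hand side of (11) is thus at most

$$
\tfrac12+5n\eta\beta G^2\le1 .
$$

Since $[e^{-3/2},e^{3/2}]\subset[0.1,10]$, the clipped and unclipped runs have the same event $\mathcal E_t$ and agree up to $\theta_t$ on it. It suffices to study the unclipped run on that event.

*Step 3: descent.* Write $F=F_{\rm ex}$ and $g_t=e^{\beta(\tilde\ell-L_i^t)}\nabla\ell_{i\xi}(\theta_t)$. Recall that (10) holds conditionally on $\xi$. On $\mathcal E_t$, conditionally on the past, (10) and (11) give

$$
\mathbb E\,g_t=c_t\nabla F(\theta_t),\qquad
c_t=\frac{\sum_ie^{\beta\mu_i(\theta_t)}}{\sum_ie^{\beta L^t_i}}\ge\frac1e,\qquad
\mathbb E\|g_t\|^2\le e^{2+8b^2/m}G^2\le10G^2 .
$$

The softmax satisfies $\|\bar p(L)-\bar p(L')\|_1\le\beta\|L-L'\|_\infty$. Since $\nabla F=\sum_i\bar p_i(\mu)\nabla\mu_i$, the gradient of $F$ is $S$-Lipschitz. Therefore

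$$
\mathbb E\big[\mathbf 1_{\mathcal E_t}(F(\theta_{t+1})-F(\theta_t))\big]
\le-\frac\eta e\,\mathbb E\big[\mathbf 1_{\mathcal E_t}\|\nabla F(\theta_t)\|^2\big]+5S\eta^2G^2 .
$$

The events $\mathcal E_t$ decrease, so the terms on the left telescope. Their sum is at least $-1$, because $F$ takes values in $[0,1]$. Outside $\mathcal E_t$, we use $\|\nabla F\|\le G$. For the clipped run, this gives

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac e{\eta T}+5eS\eta G^2+\frac{G^2}T .
$$

Substituting the value of $\eta$, and using $6e<17$ and $10e<28$, proves the theorem. ∎
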